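# Exact conditions for the almost global stability of a grid-connected synchronous generator with fast stator decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the fourth order model of a synchronous generator (SG) with constant field current and frequency droop, connected to an infinite bus. We determine exactly when it is almost globally asymptotically stable, assuming that its stator transients decay fast enough. This assumption consists of two explicit inequalities, which do not involve the mechanical torque and allow an underdamped rotor. Under the first inequality, a SG with two equilibrium points has at most one periodic orbit or homoclinic loop, every trajectory approaches this curve or an equilibrium point, and a single separatrix reveals which case occurs. Under both inequalities, the torques giving almost global stability form an open interval. Each end of the interval is marked by a homoclinic loop or by the merging of the equilibrium points, and is enclosed between two values of Tricomi's threshold for the pendulum. Some such assumption is necessary. For an underdamped SG with slowly decaying and weakly coupled stator transients, under a nondegeneracy condition, we prove that chaotic motions exist at torques for which both separatrices converge to the stable equilibrium point. This also shows that the constant in the first inequality is optimal. We apply the results to a 500 kW synchronverter.

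**Key words.** synchronous machine, almost global asymptotic stability, Tricomi's problem, area contraction, Poincaré–Bendixson theorem, saddle-focus, synchronverter.

**AMS classification.** 34D23, 34C37, 37C70, 93D20.

## 1. Introduction

A synchronous generator (SG) that has fallen out of step with the grid may pull back into synchronism, or it may slip poles indefinitely. For the classical swing equation, which is a damped pendulum with a constant torque, this alternative has been understood since the work of Tricomi [19]. An underdamped pendulum has one critical torque. Below it almost every motion synchronizes, at it a separatrix of the saddle forms a loop, and above it there is a unique pole-slipping cycle. The swing equation, however, ignores the dynamics of the stator currents. Natarajan and Weiss [11] retained these dynamics, in a fourth order model of a constant field current SG connected to an infinite bus. They asked when this model is almost globally asymptotically stable (aGAS), and found a sufficient condition. Their simulations indicate that the condition is conservative, and also that attracting periodic orbits can occur. Our question is: *does the fourth order model have an exact stability threshold like Tricomi's, and what happens beyond it?*

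Further sufficient conditions for this model were obtained by Barabanov, Schiffer, Ortega and Efimov, using Leonov's cell structures [2] and input-to-state stability [12]. The general theory of pendulum-like systems is presented in [8]. When such a condition fails, no conclusion can be drawn. We know of no published result that locates the stability boundary of the underdamped fourth order model, or that bounds the number of its periodic orbits. The arguments used for the pendulum are planar. In higher dimensions there may be oscillations that no trajectory leaving an equilibrium point approaches, see [7].

In this paper we show that the answer depends on the decay rate $p=R_s/L_s$ of the stator transients. In Sections 2 and 3 we put the model in a convenient form and describe its equilibrium points. In Section 4 we give an explicit inequality (4.1) under which the flow contracts areas on its attractor. From this we derive a Poincaré–Bendixson theorem in Section 5. The main results are in Section 6. If (4.1) holds and there are two equilibrium points, then one separatrix decides among the same three cases as for the pendulum (Theorem 6.1). If a second inequality (6.1) also holds, then the SG is aGAS *if and only if* the torque lies in a certain open interval (Theorem 6.5). When the grid frequency is large compared with the other rates in the model, the two inequalities approach
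$$Jp^2+D_pp>T_s\,,\qquad Jp^2-D_pp>T_s\,.$$
Here $J$ is the inertia, $D_p$ is the damping factor and $T_s=mi_fi_v$ is the peak synchronizing torque.

In Section 7 we show that Tricomi's picture can fail when $p$ is small. For an underdamped rotor weakly coupled to the stator transients, and under a nondegeneracy condition, the model has a Shilnikov loop. For torques just below that of the loop there are infinitely many periodic orbits, although both separatrices synchronize (Theorem 7.2). This result is perturbative, and we do not claim that the chaotic set is attracting.

Our tools have a history. R. A. Smith [18] and Li and Muldowney [10] used area contraction to exclude oscillations in simply connected domains, and versions on manifolds are in [3]. Anikushin [1] has recently treated such criteria through the dimension and cohomology of the attractor. Our state space is a cylinder, on which oscillations do occur. We count them using circle-valued functions, in the spirit of Schwartzman [13]. The cone estimate in Section 6 is of the type introduced in [17], see also [6]. We combine it with a comparison principle between different torques.

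One motivation for this work is the design of synchronverters, which are inverters programmed to obey the SG equations. The virtual inductor proposed in [11] places the 500 kW design of that paper within the scope of Theorem 6.5, for the whole recommended range of inertia. We verify this in Section 8, and show that the design is not aGAS at the upper end of that range. Without the virtual inductor, the design does not satisfy our assumptions.

## 2. Model of the grid-connected SG

We use the model derived in [11, Section 2]. The rotor is round, its current $i_f$ is constant and there are no damper windings. The grid has voltage $V$ and frequency $\omega_g$. The stator currents $i_d,i_q$, the rotor speed $\omega$ and the power angle $\delta$ satisfy
$$\begin{aligned}
L_s\dot i_d&=-R_si_d+\omega L_si_q+V\sin\delta, & J\dot\omega&=mi_fi_q-D_p\omega+T_m,\\
L_s\dot i_q&=-\omega L_si_d-R_si_q-mi_f\omega+V\cos\delta,\qquad & \dot\delta&=\omega-\omega_g .
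\end{aligned}\tag{2.1}$$
We regard the torque constant $T_m$ as a real parameter. All the other constants are positive. With $j=\sqrt{-1}$ we put, as in [11], $p=R_s/L_s$, $\phi=\arg(p+j\omega_g)$ and
$$i_v=\frac{V}{|R_s+j\omega_gL_s|},\qquad \rho=\sqrt{\frac{J}{mi_fi_v}},\qquad \alpha=\frac{D_p}{\sqrt{mi_fi_vJ}},\qquad V_r=\frac{mi_f}{L_si_v}.$$
We also define
$$q=\rho p,\quad \Omega=\rho\omega_g,\quad \sigma=q+j\Omega,\quad \kappa=\frac{qV_r}{\sigma},\quad \beta=\frac{T_m-D_p\omega_g}{mi_fi_v}+\operatorname{Im}\kappa .\tag{2.2}$$
The normalized torque $\beta$ is the same as in [11]. It is the only one of these constants that depends on $T_m$.

The complex current $i=i_d+ji_q$ satisfies $L_s\dot i=-(R_s+j\omega L_s)i-jmi_f\omega+jVe^{-j\delta}$. Introduce the time $s=t/\rho$, denote $\mathrm d/\mathrm ds$ by a prime, and set
$$\psi=\delta+\phi+\frac{3\pi}{2},\qquad v=\rho(\omega-\omega_g),\qquad g=\frac{i}{i_v}+V_r-e^{-j\psi}.$$
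Since $jVe^{-j\delta}=(R_s+j\omega_gL_s)i_ve^{-j\psi}$, the system (2.1) becomes
$$\psi'=v,\qquad v'=-\alpha v-\sin\psi+\beta+\operatorname{Im}(g-\kappa),\qquad g'=-(\sigma+jv)g+qV_r .\tag{2.3}$$
Eliminating $g$ gives the exact swing equation of [11]. Sometimes we write $g=\kappa(1-jr)$, and then
$$\psi'=v,\qquad v'=-\alpha v-\sin\psi+\beta-\operatorname{Re}(\kappa r),\qquad r'=v-(\sigma+jv)r .\tag{2.4}$$

We regard (2.3) as a flow $\Phi_s$ on the cylinder $M=(\mathbb R/2\pi\mathbb Z)\times\mathbb R\times\mathbb C$. Along a trajectory, $\psi(s)$ denotes a continuous real-valued lift of the angle. Since $\big||g|'+q|g|\big|\le qV_r$, all solutions exist for all real $s$, and the compact set
$$K=\{(\psi,v,g)\in M \mid |g|\le 2V_r,\ \alpha|v|\le 2+|\beta|+3V_r\}$$
is positively invariant and absorbs every bounded set. The *attractor* $\mathcal A=\bigcap_{s\ge0}\Phi_s(K)$ is compact, connected and invariant. It is the union of the trajectories that are bounded in $M$ for $s\in\mathbb R$, and it contains the positive limit set of every trajectory.

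**Lemma 2.1.** *Let $C_0=2+2V_r$ and $\Omega_1=\Omega-C_0/\alpha$. Define $G_0=V_r$ if $\Omega_1\le0$, and*
$$G_0=V_r\min\left\{1,\ \frac{q}{\Omega_1}+\frac{2C_0}{\Omega_1^2}\right\}\qquad\text{if }\ \Omega_1>0 .$$
*Then $|g|\le V_r$ on $\mathcal A$ for every $\beta$, and $|g|\le G_0$ on $\mathcal A$ if $|\beta|\le1$.*

*Proof.* The first claim follows from $|g|'\le-q(|g|-V_r)$. If $|\beta|\le1$, then $|v'+\alpha v|\le C_0$ on $\mathcal A$. Hence $|v|\le C_0/\alpha$ and $|v'|\le2C_0$ there. Suppose that $\Omega_1>0$ and put $g_*=qV_r/(\sigma+jv)$. Then $|g_*|\le qV_r/\Omega_1$ and $|g_*'|\le2C_0qV_r/\Omega_1^2$. From
$$(g-g_*)'=-(\sigma+jv)(g-g_*)-g_*'$$
we get $|g-g_*|\le 2C_0V_r/\Omega_1^2$ on $\mathcal A$. ∎

From now on $G$ is any fixed number with $G\ge G_0$. The choice $G=V_r$ is always allowed. Note that $G_0\to0$ as $\Omega\to\infty$ with $\alpha,q,V_r$ fixed.

**Remark 2.2.** The substitution $(\psi,v,g,\beta,\Omega)\mapsto(-\psi,-v,\bar g,-\beta,-\Omega)$ preserves (2.3) and the bound $|g|\le G$. The sign of $\Omega$ is not used in Sections 3–6. Hence statements proved there for $\beta\ge0$ have counterparts for $\beta\le0$.

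## 3. Equilibrium points and separatrices of the SG model

The equilibrium points of (2.3) are given by $v=0$, $g=\kappa$ and $\sin\psi=\beta$. We call such a point *stable* if the linearization there is exponentially stable. The next definition is equivalent to the one in [11].

**Definition 3.1.** The SG model is *almost globally asymptotically stable* (aGAS) if every trajectory converges to an equilibrium point, and the limit is stable for almost every initial state.

For $|\beta|>1$ there is no equilibrium point, and for $|\beta|=1$ the linearization is singular. So the model is not aGAS when $|\beta|\ge1$. For $|\beta|<1$ there are two equilibrium points in $M$:
$$e_s=(\arcsin\beta,0,\kappa),\qquad e_u=(\psi_u,0,\kappa),\qquad \psi_u=\pi-\arcsin\beta .$$
We study them under the assumption
$$|\kappa|\le\alpha q,\qquad\text{equivalently}\qquad m^2i_f^2\le D_p\,|R_s+j\omega_gL_s| .\tag{3.1}$$
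Let $\Pi(\psi)=-\cos\psi-\beta\psi$ and define the energy
$$E=\tfrac12v^2+\Pi(\psi)+\tfrac12|\kappa||r|^2 .$$
A function of this kind is also used in [2]. Along the solutions of (2.4),
$$E'=-\alpha v^2+v\operatorname{Re}\big((|\kappa|-\kappa)r\big)-q|\kappa||r|^2 .\tag{3.2}$$
Since $\operatorname{Re}\kappa>0$, we have $\big||\kappa|-\kappa\big|^2\le2|\kappa|^2$. Thus (3.1) implies that the right side of (3.2) is negative definite in $(v,r)$, and that
$$E'\le-\tfrac12\alpha v^2 .\tag{3.3}$$

**Lemma 3.2.** *Suppose that (3.1) holds and $|\beta|<1$.*

*(a) Every trajectory with $\psi$ bounded on $[0,\infty)$ converges to an equilibrium point.*

*(b) The point $e_s$ is stable and $e_u$ is hyperbolic. The unstable manifold of $e_u$ consists of $e_u$ and two orbits $W^+$ and $W^-$, with $\pm v>0$ on $W^\pm$ for $s$ near $-\infty$.*

*(c) Lift $W^\pm$ so that $\psi(-\infty)=\psi_u$. Then $E<\Pi(\psi_u)$ and $\pm(\psi-\psi_u)>0$ on $W^\pm$. If $\pm\beta\le0$, then $|\psi-\psi_u|<2\pi$ on $W^\pm$, and $W^\pm$ converges to $e_s$.*

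*Proof.* Part (a) follows from (3.2) and LaSalle's principle, because the equilibrium points are isolated.

Linearize (2.4) at an equilibrium point with angle $\psi_e$, and call the variations $(\xi,v,r)$. The derivative of $E_2=\frac12(v^2+\xi^2\cos\psi_e+|\kappa||r|^2)$ is again the right side of (3.2). If $v$ and $r$ vanish on an interval, then so does $\xi$. Hence $E_2$ strictly decreases along every nonzero solution. It follows that no eigenvalue lies on the imaginary axis, and that $E_2$ is positive definite on the stable subspace and negative definite on the unstable one. The unstable subspace therefore has dimension $0$ at $e_s$ and $1$ at $e_u$. On an unstable eigenvector $E_2<0$, so $\xi\ne0$, and $v=\xi'$ has the sign of $\xi$. This proves (b).

On $W^\pm$ we have $\Pi(\psi)\le E<\Pi(\psi_u)$, so $\psi$ never equals $\psi_u$. If $\pm\beta\le0$, then $\Pi(\psi_u\pm2\pi)\ge\Pi(\psi_u)$, so $\psi$ never equals $\psi_u\pm2\pi$ either. By (a), $W^\pm$ then converges to an equilibrium point. Its energy is less than $\Pi(\psi_u)$, so it is $e_s$. ∎

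We call $W^\pm$ the *separatrices*. The *critical separatrix* is $W^+$ if $\beta\ge0$, and $W^-$ if $\beta<0$. By Lemma 3.2, the other one always converges to $e_s$.

We will use the following classical result, see [19], [9] and [8, Ch. 3].

**Theorem 3.3.** *Consider the pendulum equation*
$$\psi''+a\psi'+\sin\psi=\beta,\qquad a>0,\quad 0\le\beta<1,\tag{3.4}$$
*and its separatrix that leaves $\psi_u$ with $\psi'>0$. There is a number $\beta_T(a)\in(0,1]$ with the following properties. If $\beta<\beta_T(a)$, then (3.4) is aGAS and the separatrix converges to $2\pi+\arcsin\beta$. If $\beta\ge\beta_T(a)$, then $\psi'>0$ along the whole separatrix, with $\psi\to\psi_u+2\pi$ when $\beta=\beta_T(a)$, and $\psi\to\infty$ when $\beta>\beta_T(a)$. There is a constant $\alpha^*\approx1.19$ such that $\beta_T(a)<1$ exactly when $a<\alpha^*$. Finally, $\beta_T(a)\to0$ as $a\to0$.*

We put $\beta_T(a)=0$ for $a\le0$, and we call the SG *underdamped* if $\alpha<\alpha^*$.

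## 4. Area contraction for the SG

Our first assumption on the SG parameters is
$$\alpha q>G,\qquad\left(q-\frac G\alpha\right)\left(q+\alpha-\frac G{2q}\right)>1 .\tag{4.1}$$
It does not involve $\beta$. Since $g=\kappa$ at the equilibrium points, we have $|\kappa|\le G$. Thus (4.1) implies (3.1).

The variational equation of (2.3), for variations $(\xi,\chi,y)$ of $(\psi,v,g)$, is
$$\xi'=\chi,\qquad \chi'=-\xi\cos\psi-\alpha\chi+\operatorname{Im}y,\qquad y'=-(\sigma+jv)y-jg\chi .\tag{4.2}$$
The rotor speed enters (4.2) only as a rate of rotation of $y$. For this reason it drops out of the estimates below.

We need the following theorem of Douady and Oesterlé [5]. Suppose that a $C^1$ map on an open subset of $\mathbb R^n$ takes a compact set onto itself, and that the product of the two largest singular values of its derivative is less than $1$ on this set. Then the set has Hausdorff dimension less than $2$.

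**Proposition 4.1.** *Suppose that (4.1) holds and $|\beta|<1$. Then $\mathcal A$ has Hausdorff dimension less than $2$, and every periodic orbit in $M$ is orbitally exponentially stable.*

*Proof.* Take two solutions $(\xi_k,\chi_k,y_k)$, $k=1,2$, of (4.2) along a trajectory in $\mathcal A$. The six real coordinates of their exterior product are given by
$$A=\xi_1\chi_2-\xi_2\chi_1,\quad X=\xi_1y_2-\xi_2y_1,\quad Y=\chi_1y_2-\chi_2y_1,\quad B=\operatorname{Im}(\bar y_1y_2).$$
From (4.2) we obtain
$$\begin{aligned}
A'&=-\alpha A+\operatorname{Im}X, & X'&=-(\sigma+jv)X+Y-jgA,\\
B'&=-2qB+\operatorname{Re}(\bar gY),\qquad & Y'&=-(\alpha+\sigma+jv)Y-X\cos\psi-B .
\end{aligned}$$
Let $Q=b_1|A|+|X|+b_2|Y|+b_3|B|$, with positive weights $b_k$. Almost everywhere,
$$Q'\le(G-\alpha b_1)|A|+(b_1+b_2-q)|X|+\big(1+Gb_3-(q+\alpha)b_2\big)|Y|+(b_2-2qb_3)|B| .$$
By (4.1) we can choose $b_2$ such that
$$\left(q+\alpha-\frac G{2q}\right)^{-1}<b_2<q-\frac G\alpha .$$
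Take $b_1$ slightly larger than $G/\alpha$, and $b_3$ slightly larger than $b_2/(2q)$. Then all four coefficients are negative. Hence there are $C,\mu>0$ such that
$$\|\wedge^2D\Phi_s(x)\|\le Ce^{-\mu s}\qquad\forall\,x\in\mathcal A,\ s\ge0 .\tag{4.3}$$

The cylinder $M$ is diffeomorphic to an open subset of $\mathbb R^4$, and a change of metric affects only $C$ in (4.3). The Douady–Oesterlé theorem, applied to $\Phi_s$ with $s$ large, gives the first claim.

If a periodic orbit has period $T$ and Floquet multipliers $1,\mu_2,\mu_3,\mu_4$, then $\mu_2,\mu_3,\mu_4$ are eigenvalues of $\wedge^2D\Phi_T$ at a point of the orbit. By (4.3) they have modulus less than $1$. ∎

## 5. Limit sets of the SG model

Throughout this section we assume (4.1) and $|\beta|<1$. In the plane, Poincaré–Bendixson theory rests on the Jordan curve theorem. We replace that theorem by a formula that counts the passages of a trajectory through a small disc in terms of the number of slipped poles.

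**Definition 5.1.** A point of $M$ is *regular* if it is not an equilibrium point. A *cycle* is a periodic orbit in $M$, or the closure of a homoclinic orbit in $M$. Its *winding number* is the increment of $\psi/2\pi$ along it. A *gate* is a closed three-dimensional disc $U$, contained in a hyperplane and transversal to the vector field, whose rim $\partial U$ does not meet $\mathcal A$.

**Lemma 5.2.** *(a) Let $x_0$ be regular, and let $\Sigma$ be a hyperplane through $x_0$ transversal to the vector field at $x_0$. Then $\Sigma$ contains arbitrarily small gates centered at $x_0$.*

*(b) For every gate $U$ there is an integer $k_U$ with the following properties. A cycle with winding number $w$ meets $U$ exactly $k_Uw$ times. For any trajectory, the number $n_U(s)$ of its visits to $U$ during $[0,s]$ satisfies*
$$n_U(s)=k_U\frac{\psi(s)}{2\pi}+O(1)\qquad\text{as }s\to\infty .\tag{5.1}$$

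*Proof.* In a small flow box around $x_0$, each point has a unique representation $\Phi_\tau(z)$ with $z\in\Sigma$ near $x_0$ and $\tau$ in a fixed small interval. The map $\Phi_\tau(z)\mapsto(\tau,|z-x_0|)$ is Lipschitz. By Proposition 4.1, the image of the part of $\mathcal A$ in the box has zero area. Since $\mathcal A$ is invariant, this image is the product of an interval with the set of distances $|z-x_0|$ of the points $z\in\mathcal A\cap\Sigma$ in the box. This set of distances therefore has measure zero, which proves (a).

Given a gate $U$, choose $\tau_0>0$ so small that $(\tau,z)\mapsto\Phi_\tau(z)$ embeds $[0,\tau_0]\times U$ in $M$. Define $h:M\to\mathbb R/\mathbb Z$ by $h(\Phi_\tau(z))=\tau/\tau_0$ on the resulting box, and $h=0$ elsewhere. Then $h$ is continuous except on the lateral surface $\Phi_{[0,\tau_0]}(\partial U)$. This surface is compact and does not meet $\mathcal A$. Hence it does not meet $K_S=\Phi_S(K)$ if $S$ is large.

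The set $K$ is the product of a circle and a convex set, and $\psi\circ\Phi_S$ is homotopic to $\psi$. So every continuous map from $K_S$ to $\mathbb R/\mathbb Z$ is homotopic to an integer multiple of $\psi/2\pi$. Thus there are $k_U\in\mathbb Z$ and a continuous function $\varphi:K_S\to\mathbb R$ such that
$$h=k_U\frac{\psi}{2\pi}+\varphi\pmod 1\qquad\text{on }K_S .$$

Along a trajectory $x(\cdot)$ in $K_S$, the real function $k_U\psi(s)/2\pi+\varphi(x(s))$ is a continuous lift of $h(x(s))$. It increases by $1$ during the time $\tau_0$ following each visit to $U$, and it is constant otherwise. Every trajectory enters $K_S$ and $\varphi$ is bounded, so (5.1) follows. A cycle lies in $\mathcal A\subset K_S$, and $\varphi$ has zero increment along it. This gives the claim about cycles. ∎

**Proposition 5.3.** *There is at most one cycle $\Gamma$, and its winding number is $\pm1$. Every trajectory either converges to an equilibrium point or has $\Gamma$ as its positive limit set.*

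*Proof.* Let $\Gamma_1$ be a cycle with winding number $w_1$. A small gate $U$ centered at a regular point of $\Gamma_1$ meets $\Gamma_1$ exactly once. Hence $k_Uw_1=1$, so that $k_U=w_1=\pm1$. If $\Gamma_2$ is a different cycle, then its winding number $w_2$ is also $\pm1$. We can take $U$ disjoint from $\Gamma_2$, and then $k_Uw_2=0$, a contradiction.

Let $\Lambda\subset\mathcal A$ be the positive limit set of a trajectory. We claim that $\Lambda\cap U$ is finite for every gate $U$. Let $z_1,\dots,z_n$ be distinct points of $\Lambda\cap U$. They are not on $\partial U$, so they are the centers of disjoint gates $U_1,\dots,U_n\subset U$. The trajectory visits each $U_l$ infinitely often. By (5.1), $k_{U_l}\ne0$ for each $l$, and $|\psi(s)|\to\infty$. Dividing the inequality $\sum_l n_{U_l}(s)\le n_U(s)$ by $|\psi(s)|/2\pi$ and letting $s\to\infty$, we get
$$n\le\sum_{l=1}^n|k_{U_l}|\le|k_U| .$$
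This proves the claim.

If $\Lambda$ has no regular point then, being connected, it is a single equilibrium point. Otherwise $e_s\notin\Lambda$. Let $\gamma$ be the orbit of any regular point of $\Lambda$. If a limit set of $\gamma$ (positive or negative) contains a regular point, then $\gamma$ visits a gate $U$ centered there infinitely often. These visits occur in the finite set $\Lambda\cap U$, so $\gamma$ is periodic. In the remaining case, both limit sets of $\gamma$ equal $\{e_u\}$.

In either case the closure of $\gamma$ is the unique cycle $\Gamma$. Hence $\Gamma\subset\Lambda\subset\Gamma\cup\{e_u\}$, and connectedness gives $\Lambda=\Gamma$. ∎

**Lemma 5.4.** *If there is a periodic orbit $\Gamma$, then the critical separatrix converges to it.*

*Proof.* The set $\mathcal A$ is connected and larger than $\Gamma$, and $\Gamma$ is attracting. Hence some $x\in\mathcal A\setminus\Gamma$ lies in the basin of $\Gamma$. Let $\Lambda^-$ be the negative limit set of $x$. It cannot meet $\Gamma\cup\{e_s\}$, since the Lyapunov stability of that set would force $x$ to belong to it. As $\Lambda^-$ is closed and invariant, Proposition 5.3 shows that every trajectory in $\Lambda^-$ converges to $e_u$.

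The Butler–McGehee lemma [16, Ch. 1] states that a compact limit set properly containing a hyperbolic equilibrium point contains further points of both its stable and its unstable manifold. So if $\Lambda^-\ne\{e_u\}$, then $\Lambda^-$ contains a separatrix. This separatrix would be homoclinic and would give a second cycle. Hence $\Lambda^-=\{e_u\}$, and $x$ lies on a separatrix. By Lemma 3.2(c) it is the critical one. ∎

## 6. The stability region of the SG

We first collect the consequences of Section 5.

**Theorem 6.1.** *Suppose that (4.1) holds and $|\beta|<1$. Then exactly one of the following occurs.*

*(i) The critical separatrix converges to $e_s$. The SG model is aGAS.*

*(ii) The critical separatrix is homoclinic. There is no periodic orbit, and every trajectory converges to an equilibrium point or to the homoclinic loop.*

*(iii) The critical separatrix converges to a periodic orbit. This is the only periodic orbit, it is orbitally exponentially stable, and the power angle changes by $\pm2\pi$ in one period. Every trajectory converges to an equilibrium point or to this orbit. The SG model is not aGAS.*

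*Proof.* If there is no cycle, then all trajectories converge, by Proposition 5.3. No separatrix is homoclinic, so both converge to $e_s$. The stable manifold of $e_u$ has dimension three and hence measure zero. This is case (i).

If the cycle is a homoclinic loop, then it is formed by the critical separatrix, and Proposition 5.3 gives (ii). If it is a periodic orbit, then Propositions 4.1 and 5.3 and Lemma 5.4 give (iii). ∎

To see how these cases depend on the torque, we make our second assumption:
$$\text{there exists }\lambda\in(0,q)\text{ such that}\qquad \alpha+\frac1\lambda+\frac{G}{q-\lambda}<\lambda .\tag{6.1}$$
We fix such a $\lambda$ and put $c=G/(q-\lambda)$, so that $c<\lambda<q$. In the next three lemmas we assume (4.1), (6.1) and $|\beta|<1$. We work with real $\psi$, and we denote the lift of $\mathcal A$ by $\tilde{\mathcal A}$. For two points $x_k=(\psi_k,v_k,g_k)$, $k=1,2$, let
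$$Z(x_1,x_2)=|g_2-g_1|-c\max\{\lambda|\psi_2-\psi_1|,\ |v_2-v_1|\} .$$

**Lemma 6.2.** *If $x_1\in\tilde{\mathcal A}$ and $Z(x_1,x_2)\le0$, then $Z(\Phi_sx_1,\Phi_sx_2)\le0$ for all $s\ge0$. If $x_1,x_2\in\tilde{\mathcal A}$, then $Z(x_1,x_2)\le0$. In particular, the projection onto the $(\psi,v)$-plane is injective on $\tilde{\mathcal A}$, and*
$$|g'|\le c\max\{\lambda|v|,|v'|\}\qquad\text{on }\mathcal A .\tag{6.2}$$

*Proof.* Let $(\xi,\chi,y)=\Phi_sx_2-\Phi_sx_1$ and $N=\max\{\lambda|\xi|,|\chi|\}$, so that $Z=|y|-cN$. By (2.3),
$$\xi'=\chi,\qquad|\chi'|\le|\xi|+\alpha|\chi|+|y|,\qquad y'=-(\sigma+jv_2)y-jg_1\chi .$$
The following inequalities hold almost everywhere. Where $N=\lambda|\xi|$, we have $N'\ge-\lambda N$. Where $N=|\chi|$, (6.1) gives $N'\ge-(\lambda-c)N-|y|=-\lambda N-Z$. Also $|y|'\le-q|y|+GN$. With $Z^+=\max\{Z,0\}$ and $G=c(q-\lambda)$, we get
$$Z'\le-q(Z+cN)+GN+c\lambda N+cZ^+=-qZ+cZ^+ .$$
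Hence $Z^+(s)\le e^{-(q-c)(s-s_0)}Z^+(s_0)$ for $s\ge s_0$. This proves the first claim.

If both points are in $\tilde{\mathcal A}$, then $Z^+\le2G$ at all times, and we may let $s_0\to-\infty$. Applying the second claim to two nearby points of one trajectory gives (6.2). ∎

**Lemma 6.3.** *Let $(-\infty,s_1)$ be the maximal initial interval on which $v>0$ along $W^+$. Then $v'<\lambda v$ on this interval. If $s_1=\infty$, then $|v'|<\lambda v$ on $W^+$. If $s_1<\infty$, then $W^+$ converges to $e_s$.*

*Proof.* On $(-\infty,s_1)$ the function $\ell=v'/v$ satisfies
$$\ell'=-\ell^2-\alpha\ell-\cos\psi+\frac{\operatorname{Im}g'}{v}.\tag{6.3}$$
By (6.1) and (6.2), there is $b>0$ such that, whenever $|\ell|\ge\lambda$,
$$\ell'\le-\ell^2+\Big(\alpha+\frac1\lambda+c\Big)|\ell|\le-b\,\ell^2 .$$
If $\ell\ge\lambda$ at some time, then $\ell$ blows up at a finite earlier time, which is impossible. If $\ell\le-\lambda$ at some time, then $\ell$ cannot exist for all later times, so $s_1<\infty$. This proves the first two claims.

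Suppose that $s_1<\infty$ and put $\psi_1=\psi(s_1)$. The arc of $W^+$ from $e_u$ up to time $s_1$ projects onto the graph of a continuous function $F$ on $[\psi_u,\psi_1]$, which is positive inside and zero at both ends. We claim that $\psi_1<\psi_u+2\pi$. Otherwise $F(\psi)-F(\psi-2\pi)$ is nonnegative at $\psi_u+2\pi$ and nonpositive at $\psi_1$, so it has a zero. By the injectivity in Lemma 6.2, two different points of the arc would then coincide in $M$. This is impossible, because $W^+$ is not periodic and does not contain $e_u$.

We have $v'(s_1)<0$, since $v'(s_1)=0$ and (6.2) would make the state at $s_1$ an equilibrium point. So just after $s_1$, the projection of $W^+$ lies in the open set
$$\{(\psi,v)\mid\psi_u<\psi<\psi_1,\ v<F(\psi)\}.$$
It cannot reach the graph of $F$, again by injectivity. It cannot reach the line $\psi=\psi_u$, by Lemma 3.2(c). It cannot reach the half-line $\psi=\psi_1$, $v<0$, because $\psi'=v$. Hence it stays in this set, and $W^+$ converges to an equilibrium point by Lemma 3.2(a). The limit has its angle in $[\psi_u,\psi_u+2\pi)$ and energy less than $\Pi(\psi_u)$, so it is $e_s$. ∎

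The next lemma compares different torques. Its proof constructs a region above the cycle that remains positively invariant when the torque is increased.

**Lemma 6.4.** *Suppose that for $\beta=\beta_1\in[0,1)$ the separatrix $W^+$ does not converge to $e_s$. Then the SG model is not aGAS for $\beta=\beta_1$, and it has a periodic orbit for every $\beta\in(\beta_1,1)$.*

*Proof.* Let $\beta=\beta_1$. By Theorem 6.1 there is a cycle $\Gamma$, contained in the closure of $W^+$. By Lemma 6.3, $|v'|\le\lambda v$ on $\Gamma$. If $v$ vanished at a regular point of $\Gamma$, then it would vanish identically on $\Gamma$, although the winding number is not zero. So the lift $\tilde\Gamma$ is a curve
$$\gamma(\theta)=(\theta,F(\theta),H(\theta)),\qquad\theta\in\mathbb R,$$
with $F$ and $H$ continuous and $2\pi$-periodic. The function $F$ is nonnegative and $\lambda$-Lipschitz, and it can vanish only at $\theta=\pi-\arcsin\beta_1$ (modulo $2\pi$). Define
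$$\mathcal R=\{x=(\psi,v,g)\mid v\ge F(\psi),\ \ Z(\gamma(\theta),x)\le0\ \ \forall\,\theta\in\mathbb R\}.$$
This set is closed and $2\pi$-periodic in $\psi$. It has interior points, since it contains all the states with $|g|\le G$ and $v\ge\max F+2G/c$.

First we show that $\mathcal R$ is positively invariant for $\beta=\beta_1$. The conditions $Z\le0$ are preserved, by Lemma 6.2 and the invariance of $\tilde\Gamma$. If $v=F(\psi)$ at some time, then the condition with $\theta=\psi$ gives $g=H(\psi)$. The trajectory is then on $\tilde\Gamma$ and stays there. Thus $v\ge F(\psi)$ is preserved too.

Next we show that $\mathcal R$ is mapped into itself when $v$ is increased with $\psi$ and $g$ fixed. If $v\ge F(\psi)$, then $v-F(\theta)\ge-\lambda|\psi-\theta|$. Hence
$$Z(\gamma(\theta),x)=|g-H(\theta)|-c\max\{\lambda|\psi-\theta|,\ v-F(\theta)\},$$
and this is nonincreasing in $v$.

For $\beta>\beta_1$, the vector field of (2.3) is the one for $\beta_1$ plus $(\beta-\beta_1)\partial/\partial v$. By the Lie–Trotter product formula, its forward flow is a limit of compositions of the forward flows of these two fields. So $\mathcal R$ is positively invariant for every $\beta\ge\beta_1$.

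A point of $\mathcal R$ with $v=0$ must have $\psi=\pi-\arcsin\beta_1$ (modulo $2\pi$). For $\beta=\beta_1$ this means that $e_s\notin\mathcal R$, so the model is not aGAS. For $\beta\in(\beta_1,1)$ it means that $\mathcal R$ contains no equilibrium point. By Proposition 5.3, the positive limit set of a trajectory in $\mathcal R$ is then a periodic orbit. ∎

We can now describe the stability region exactly. Recall from (2.2) that $\beta$ is an increasing affine function of $T_m$.

**Theorem 6.5.** *Fix all the SG parameters except $T_m$, and suppose that (4.1) and (6.1) hold. Then there are numbers $-1\le\beta_-<0<\beta_+\le1$ such that*
$$\text{the SG model (2.1) is aGAS}\quad\Longleftrightarrow\quad\beta_-<\beta<\beta_+ .$$
*For $|\beta|<1$, case (ii) of Theorem 6.1 occurs exactly when $\beta\in\{\beta_-,\beta_+\}$, and case (iii) occurs exactly when $\beta\notin[\beta_-,\beta_+]$. Moreover,*
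$$\beta_T(\alpha-\varepsilon)\le|\beta_\pm|\le\beta_T(\alpha+\varepsilon),\qquad\text{where}\quad\varepsilon=\frac{G}{q-\lambda}\cdot\frac{p}{\sqrt{p^2+\omega_g^2}} .\tag{6.4}$$

*Proof.* By Remark 2.2 it is enough to consider $\beta\ge0$. Let $\mathcal B$ be the set of $\beta\in[0,1)$ for which $W^+$ does not converge to $e_s$. Convergence to $e_s$ is an open condition, because $e_s$ is stable and $W^+$ depends continuously on $\beta$. So $\mathcal B$ is closed in $[0,1)$, and $0\notin\mathcal B$ by Lemma 3.2(c).

If $\beta_1\in\mathcal B$, then by Lemma 6.4 case (iii) occurs for all $\beta\in(\beta_1,1)$. Hence $\mathcal B=[\beta_+,1)$ for some $\beta_+\in(0,1]$. The model is aGAS for $0\le\beta<\beta_+$ by Theorem 6.1. It is not aGAS for $\beta\in\mathcal B$ by Lemma 6.4, nor for $\beta\ge1$.

Suppose that $\beta_+<1$. A periodic orbit at $\beta_+$ would be exponentially stable, so it would persist for slightly smaller $\beta$. This is impossible, so case (ii) occurs at $\beta_+$.

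It remains to prove (6.4). Note that $\varepsilon=cq/|\sigma|<c$. The last equation in (2.3) reads $\sigma(g-\kappa)=-g'-jvg$. Using (6.2) and $c\lambda+G=cq$, we find that on $\mathcal A$
$$|v'|\le\lambda|v|\quad\Longrightarrow\quad|g-\kappa|\le\varepsilon|v| .\tag{6.5}$$
Below, a prime on a function of $\psi$ means $\mathrm d/\mathrm d\psi$.

For the lower bound we may assume that $\beta_+<1$ and $\varepsilon<\alpha$. Let $\beta=\beta_+$, and let $v=F(\psi)$ describe the loop as in Lemma 6.4. By (6.5), wherever $F>0$,
$$FF'\le\beta-\sin\psi-(\alpha-\varepsilon)F .$$
The zeros of $F$ are saddles of (3.4). Hence a trajectory of (3.4) with $a=\alpha-\varepsilon$ that starts above the graph of $F$ never passes below it. This pendulum is therefore not aGAS, so $\beta_+\ge\beta_T(\alpha-\varepsilon)$.

For the upper bound, let $a=\alpha+\varepsilon$ and $\beta_T(a)<\beta<1$. The separatrix of (3.4) is a graph $v=P(\psi)>0$ over $(\psi_u,\infty)$. Since $a+1/\lambda<\lambda$, the argument following (6.3) shows that $|P'|<\lambda$.

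Let $(\psi_u,\psi^*)$ be the maximal interval over which the initial part of $W^+$ is a graph $v=F(\psi)>0$ with $F'>-\lambda$. It is nonempty, because $v'/v$ tends to the positive eigenvalue of $e_u$ as $s\to-\infty$. On this interval $F'<\lambda$ by Lemma 6.3, so (6.5) gives
$$FF'\ge\beta-\sin\psi-aF,\qquad\text{while}\qquad PP'=\beta-\sin\psi-aP .\tag{6.6}$$
Thus $F^2-P^2$ vanishes at $\psi_u$ and is increasing wherever it is negative. Therefore $F\ge P$.

If $\psi^*$ were finite, then $F(\psi^*)>0$ and hence $F'(\psi^*)=-\lambda$. At $\psi^*$, (6.6) would give
$$\sin\psi^*-\beta\ge(\lambda-a)F\ge(\lambda-a)P,$$
that is, $P'(\psi^*)\le-\lambda$, a contradiction. So $\psi$ is unbounded on $W^+$, and $\beta\ge\beta_+$. This proves that $\beta_+\le\beta_T(\alpha+\varepsilon)$. ∎

**Remark 6.6.** Under the assumptions of Theorem 6.5, each threshold can be found by bisection in $T_m$, following one trajectory at each step. The estimate (6.4) addresses the concern about reduced order models raised in [11]: as far as the thresholds are concerned, the stator transients amount to a change of at most $\varepsilon$ in the damping. For any given $\alpha>0$ and $V_r$, both assumptions hold when $q$ is large enough.

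## 7. Chaos in a SG with slow stator decay

In this section we drop (4.1) and (6.1). We use the following form of Shilnikov's theorem, see [14] and [15, Ch. 13].

**Theorem 7.1.** *Let a smooth four-dimensional vector field have a homoclinic solution $x_h$ to an equilibrium point $e$ with eigenvalues $\gamma_1$, $-\gamma_2$ and $-\gamma_0\pm j\varpi$. Assume that $\varpi\ne0$ and $0<\gamma_0<\nu<\min\{\gamma_1,\gamma_2\}$, and that*

*(S1) $x_h(s)-e$ is not $O(e^{-\nu|s|})$ on $\mathbb R$;*

*(S2) no nonzero solution of the adjoint variational equation along $x_h$ is $O(e^{-\nu|s|})$ on $\mathbb R$.*

*Then every neighborhood of the loop contains a suspended hyperbolic horseshoe.*

Condition (S1) says that the loop is not in the strong stable manifold. Condition (S2) says that the stable manifold is transversal to the extended unstable manifold along the loop.

Fix $\alpha_0\in(0,\alpha^*)$ and let $\beta_0=\beta_T(\alpha_0)$. Let $\psi_0$ be the homoclinic solution of (3.4) with $a=\alpha_0$ and $\beta=\beta_0$, and put $v_0=\psi_0'>0$. Denote the roots of $z^2+\alpha_0z=\sqrt{1-\beta_0^2}$ by $\lambda_u>0$ and $-\lambda_s=-\lambda_u-\alpha_0$. The function
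$$I(z)=\int_{-\infty}^\infty e^{zs+j\psi_0(s)}v_0(s)\,\mathrm ds$$
is analytic for $-\lambda_u<\operatorname{Re}z<\lambda_s$. It is not identically zero, by the uniqueness of the Fourier transform. So for each $q_0\in[0,\lambda_u)$, the condition
$$I(q_0+j\Omega_0)\ne0,\qquad I(\alpha_0-q_0+j\Omega_0)\ne0\tag{7.1}$$
holds for all $\Omega_0>0$ outside a discrete set.

**Theorem 7.2.** *Let $0<\alpha_0<\alpha^*$, $0\le q_0<\lambda_u$ and $\Omega_0>0$ satisfy (7.1), and put $\sigma_0=q_0+j\Omega_0$. There is $\eta>0$ with the following property. If the SG parameters satisfy (3.1) and*
$$|\alpha-\alpha_0|+|\sigma-\sigma_0|+|\kappa|<\eta,$$
*then there is $\beta_h\in(0,1)$ such that:*

*(a) for $0\le\beta<\beta_h$, both separatrices converge to $e_s$;*

*(b) for $\beta=\beta_h$, the point $e_u$ is a saddle-focus and $W^+$ is homoclinic;*

*(c) for all $\beta$ sufficiently close to $\beta_h$, on both sides, the model has a suspended hyperbolic horseshoe. In particular, it has infinitely many periodic orbits and is not aGAS.*

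*Proof.* Consider any sequence of SG parameters satisfying (3.1) with $(\alpha,\sigma,\kappa)\to(\alpha_0,\sigma_0,0)$. It is enough to prove the conclusions for all its sufficiently late terms.

We use (2.4), regarding $\alpha,\beta,\sigma,\kappa$ as independent parameters. At $\kappa=0$ its first two equations are the pendulum equation, and the remaining eigenvalues of $e_u$ are $-\sigma$ and $-\bar\sigma$. The positive eigenvalue is thus separated from the others, even if $q_0=0$. By the strong unstable manifold theorem, $W^+$ (with a suitable time origin) depends continuously on the parameters, uniformly on every half-line $(-\infty,S]$.

*Step 1: existence of the loop.* Let $0\le\beta<1$, so that $\psi_u\in(\pi/2,\pi]$. By Lemma 3.2(c), at the points of $W^+$ where $\psi\le7\pi/2$ we have $v^2+|\kappa||r|^2\le2(2+3\pi)<25$. Hence at these points
$$|v|\le5,\qquad|\kappa r|\le5\sqrt{|\kappa|} .\tag{7.2}$$

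Let $\mathcal C$ be the set of $\beta\in[0,1)$ for which $\psi<7\pi/2$ on $W^+$ and $W^+$ converges to $e_s$. It is open in $[0,1)$, and it contains $0$ by Lemma 3.2(c). By Theorem 3.3 and continuous dependence, any fixed $\beta\in(\beta_0,1)$ is eventually outside $\mathcal C$. So $\beta_h=\min([0,1)\setminus\mathcal C)$ eventually exists, it is positive, and $\limsup\beta_h\le\beta_0$. Together with Lemma 3.2(c), this gives (a).

Let $\beta=\beta_h$. By continuity, $\psi\le7\pi/2$ on $W^+$. At a time of equality we would have $v=0$ and $v'\le0$, whereas (2.4) and (7.2) give $v'\ge1-5\sqrt{|\kappa|}>0$. So $\psi<7\pi/2$ throughout, and $W^+$ converges to an equilibrium point by Lemma 3.2(a). Since $\beta_h\notin\mathcal C$, the limit is $e_u$, reached at the angle $\psi_u+2\pi$.

*Step 2: convergence to the pendulum loop.* Along the loop, $E>\Pi(\psi_u+2\pi)$. Suppose that $\beta_h\to\beta_*<\beta_0$ along a subsequence. The pendulum separatrix for $\beta_*$ converges to the adjacent stable point, so its energy falls below $\Pi(\psi_u+2\pi)$ in finite time. The same would then happen on the loop, which is impossible. Thus $\beta_h\to\beta_0$, and $(\psi,v)\to(\psi_0,v_0)$ uniformly on every $(-\infty,S]$.

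We claim that this convergence is uniform on $\mathbb R$. By choosing $S$ large and then going far enough in the sequence, we can make $E(S)-E(\infty)$ as small as we wish. By (3.3), $\int_S^\infty v^2\,\mathrm ds$ is then small. By (7.2), $v'$ is uniformly bounded, so $v_S=\sup_{s\ge S}|v(s)|$ is small as well. Integrating the equation for $v$ over $[s,s+1]$ gives
$$|\beta_h-\sin\psi(s)|\le(3+\alpha)v_S+5\sqrt{|\kappa|}\qquad\forall\,s\ge S .$$
The roots of $\sin\psi=\beta_0$ are simple and $\psi$ is continuous. Hence $\psi$ stays uniformly close to its limit $\psi_u+2\pi$ on $[S,\infty)$, and the claim follows. By (7.2), also $g=\kappa(1-jr)\to0$ uniformly along the loop.

*Step 3: the hypotheses of Theorem 7.1.* The eigenvalues of $e_u$ tend to $\lambda_u$, $-\lambda_s$ and $-q_0\pm j\Omega_0$. By Lemma 3.2(b), three of them have negative real part. So the eigenvalue conditions eventually hold, for any fixed $\nu\in(q_0,\lambda_u)$. This completes the proof of (b).

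We use the following consequence of the roughness of exponential dichotomies [4]. Let a continuous matrix function $A_0$ have limits at $\pm\infty$ with no eigenvalues of real part $\pm\nu$. If $x'=A_0(s)x$ has no nonzero solution that is $O(e^{-\nu|s|})$, then neither has $x'=A(s)x$, for any continuous $A$ with $\sup_s\|A(s)-A_0(s)\|$ small enough.

If (S1) fails, then $(\xi,\chi,\zeta)=(v,v',r)$ is a nonzero $O(e^{-\nu|s|})$ solution of the linear system
$$\xi'=\chi,\qquad\chi'=-\xi\cos\psi-\alpha\chi-\operatorname{Re}\big(\kappa\xi-\kappa(\sigma+jv)\zeta\big),\qquad\zeta'=\xi-(\sigma+jv)\zeta .$$
By Step 2, its coefficients converge uniformly to those obtained with $\kappa=0$ and $(\alpha_0,\sigma_0,\psi_0,v_0)$. Consider an $O(e^{-\nu|s|})$ solution of the limit system. Then $\xi$ is a bounded solution of the linearized pendulum equation, so $\xi=Cv_0$ for a constant $C$, and
$$\big(e^{\sigma_0s+j\psi_0}\zeta\big)'=Ce^{\sigma_0s+j\psi_0}v_0 .$$
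Integrating over $\mathbb R$ and using $\nu>q_0$, we get $CI(\sigma_0)=0$. By (7.1), $C=0$, and then $\zeta=0$. So (S1) eventually holds.

The adjoint of (4.2), with respect to the pairing $u_1\xi+u_2\chi+\operatorname{Im}(\zeta y)$, is
$$u_1'=u_2\cos\psi,\qquad u_2'=-u_1+\alpha u_2+\operatorname{Re}(g\zeta),\qquad\zeta'=(\sigma+jv)\zeta-u_2 .$$
Its coefficients also converge uniformly, with $g\to0$. For an $O(e^{-\nu|s|})$ solution of the limit system, we have $u_2''-\alpha_0u_2'+u_2\cos\psi_0=0$. Hence $u_2=Ce^{\alpha_0s}v_0$, and
$$\big(e^{-\sigma_0s-j\psi_0}\zeta\big)'=-Ce^{(\alpha_0-\sigma_0)s-j\psi_0}v_0 .$$
Integrating over $\mathbb R$ gives $C\,\overline{I(\alpha_0-q_0+j\Omega_0)}=0$. By (7.1) the solution is zero. So (S2) eventually holds.

Theorem 7.1 now gives a horseshoe at $\beta=\beta_h$. Hyperbolic sets persist under small perturbations, which proves (c). ∎

**Remark 7.3.** The case $q_0=0$ describes a machine with small stator resistance. Fix all the parameters except $R_s$ and $T_m$, with $m^2i_f^2\le D_p\omega_gL_s$, so that (3.1) holds. As $R_s\to0$, we have $q\to0$ and $|\kappa|=mi_fp/V\to0$, while $\alpha$ and $\Omega$ tend to positive limits $\alpha_0$ and $\Omega_0$. If $\alpha_0<\alpha^*$ and (7.1) holds with $q_0=0$, then Theorem 7.2 applies for every sufficiently small $R_s>0$.

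**Remark 7.4.** The constant $1$ in (4.1) cannot be replaced by any $c_0<1$. Indeed, choose $\alpha_0$ so small that $\sqrt{1-\beta_0^2}>c_0$. Then choose $q_0\in(0,\lambda_u)$ with $q_0^2+\alpha_0q_0>c_0$, and $\Omega_0$ satisfying (7.1). Take $\alpha=\alpha_0$, $\sigma=\sigma_0$ and $G=V_r$ small. Then (4.1) holds with $c_0$ in place of $1$, but by Theorem 7.2 the conclusion of Theorem 6.1 fails near $\beta_h$.

## 8. Application and examples

The virtual inductor of [11, Section 7] multiplies $L_s$ and $R_s$ by a factor $n$. If $mi_f$ is kept fixed, then $V_r$ does not change, while $\alpha$ and $q$ are multiplied by $\sqrt n$. Hence (4.1) holds for all large $n$. If $Jp>D_p$, that is, $q>\alpha$, then (6.1) also holds for all large $n$, with $\lambda=(\alpha+q)/2$.

**Example 8.1.** The 500 kW synchronverter in [11, Example 7.1] has $n=30$ and, in SI units, $\omega_g=100\pi$, $V=6000\sqrt3$, $D_p=168.87$, $L_s=0.82506$, $R_s=32.4$, $mi_f=51.67$ and $J=J_0=20.26$. The design guidelines quoted there allow $J_0\le J\le6J_0$, corresponding to inertia constants from 2 to 12 seconds. For $J=kJ_0$ we have
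$$\alpha\approx\frac{0.8275}{\sqrt k},\qquad q\approx3.899\sqrt k,\qquad\Omega\approx31.19\sqrt k,\qquad V_r\approx1.574,\qquad\alpha q\approx3.226 .$$
With $G=V_r$, the product in (4.1) is
$$\Big(1-\frac G{\alpha q}\Big)\Big(q^2+\alpha q-\frac G2\Big)>0.51\,(q^2+2.43)>1 .$$
So Theorem 6.1 applies for *every* $J>0$ and every torque with $|\beta|<1$.

In Lemma 2.1 we have $\Omega_1\approx24.97\sqrt k$, so for $k\ge1$ we may take $G=0.28$. With $\lambda=1.6$ we get $c<0.122$ and
$$\alpha+1/\lambda+c<0.828+0.625+0.122<\lambda .$$
Thus Theorem 6.5 applies for every $J\ge J_0$, with $\varepsilon<0.016$.

At nominal power, $\beta\approx0.58$ for every $J$. It was verified in [11] that this design is aGAS for $J=J_0$. We show that it is not aGAS for $J=6J_0$.

Let $v=P(\psi)$ be the homoclinic loop of (3.4), for some $a<\alpha^*$. By the argument following (6.3), $P'$ lies between the two roots of $\ell^2+a\ell=1$. So the graph of $P$ over one period lies in a triangle of area $2\pi^2/\sqrt{a^2+4}\le\pi^2$. The energy balance $2\pi\beta_T(a)=a\int P\,\mathrm d\psi$ now gives $\beta_T(a)\le\pi a/2$.

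For $k=6$ we have $\alpha+\varepsilon<0.354$, so $\beta_+<0.56$ by (6.4). Hence at nominal power this synchronverter has exactly one pole-slipping periodic orbit. Almost every trajectory converges either to this orbit or to synchronous operation. ∎

Without the virtual inductor, the design with $J=J_0$ has $\alpha\approx0.19$ and $q\approx0.89$, so that $q^2+\alpha q<1$ and (4.1) fails. Since the number $\eta$ in Theorem 7.2 is not explicit, our results do not determine the stability region in that case.
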